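\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ot}{\otimes}
\newcommand{\BP}{\mathbb P}
\newcommand{\BL}{\mathbb L}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Seg}{\mathit{Seg}}
\newcommand{\fsl}{\mathfrak{sl}}

\begin{document}

\title[On the geometry of two border rank algorithms]{On the geometry of two border rank algorithms for partial matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Landsberg and Ryder described the rank one tensors in the limit planes of two border rank algorithms: those of Bini--Capovani--Lotti--Romani and of Alekseev--Smirnov for multiplying a $2\times 2$, respectively $3\times 2$, matrix with one zero entry by a $2\times 2$ matrix. We obtain both of their theorems from a single comparison of coefficients. Each plane is given by two spaces $P,Q$ of $2\times 2$ matrices, and its rank one tensors come from the rank one matrices in $P$, $Q$ and $P\cap Q$.
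\end{abstract}

\maketitle

\section{Introduction}

Border rank algorithms for small matrix multiplication tensors have often been found by computer, and one would like to see the structure behind the formulas. This note gives a short common explanation of the geometry of two of them.

A \emph{border rank $r$ algorithm} for $T\in A\ot B\ot C$ will mean $r$ polynomial curves $p_i(t)=a_i(t)\ot b_i(t)\ot c_i(t)$ of rank one tensors such that, for some $h\ge 0$,
\begin{equation}\label{alg}
p_1(t)+\cdots+p_r(t)=t^hT+O(t^{h+1}).
\end{equation}
When the $p_i(t)$ are independent for small $t\neq0$, the algorithm has a \emph{limit plane} $E=\lim_{t\to0}\langle p_1(t),\dots,p_r(t)\rangle$ in the Grassmannian of $r$-planes. The two theorems of Landsberg and Ryder \cite[Thms.~6.1, 7.1]{LR} describe how $\BP E$ meets the Segre variety. For their version of the algorithm of Bini--Capovani--Lotti--Romani (BCLR) \cite{BCLR} the intersection consists of three lines. For the eight-term algorithm of Alekseev--Smirnov \cite{AS} it consists of two surfaces. See also the account in \cite{Lan}.

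The proof of the first theorem in \cite{LR} uses a rank two coefficient of $T$ to reduce to a $\BP^1\times\BP^1\times\BP^1$, solves four equations in six coordinates there, and differentiates the five curves to obtain a statement about tangent spaces. The proof of the second exhibits the surfaces and says that other points are excluded in a similar way. We are not aware of a different proof of either.

We keep the remark about the rank two coefficient and replace the rest. Both limit planes have the form
\[
\langle T\rangle\oplus(x^1_2\ot P)\oplus(x^2_1\ot Q),
\]
where $P,Q$ are spaces of $2\times2$ matrices:
\[
\begin{array}{l|ccc}
 & P & Q & P\cap Q\\ \hline
\rule{0pt}{15pt}\text{BCLR} &
\left(\begin{smallmatrix}0&*\\0&*\end{smallmatrix}\right)&
\left(\begin{smallmatrix}*&*\\0&0\end{smallmatrix}\right)&
\left(\begin{smallmatrix}0&*\\0&0\end{smallmatrix}\right)\\[4pt]
\text{Alekseev--Smirnov}&\fsl_2&\mathfrak{gl}_2&\fsl_2
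\end{array}
\]
The rank one matrices in the first row give the three lines. Those in the second give the conic, the quadric surface and the ruled surface of \cite{LR}. There is no system of equations to solve and no curve to differentiate, and the same argument shows in both cases that no point has been missed.

After setting up the tensors in \S\ref{tensors}, we make the two observations needed about limit planes in \S\ref{planes}. The theorems are stated and proved in \S\ref{bclr} and \S\ref{as}. Their proofs use only \eqref{alg} and $r-1$ of the points $p_i(0)$. The identities \eqref{alg} come from \cite{BCLR,AS}; since the formulas in \cite{LR} contain a few misprints, we list the corrections and recheck the identities in \S\ref{formulas}.

\subsection*{Notation}
Vector spaces are complex, $\langle\cdot\rangle$ is the linear span, and $[v]$ is the point of projective space defined by $v\ne0$. We write $\Seg\subset\BP(A\ot B\ot C)$ for the Segre variety of rank one tensors. Its affine tangent space at $[a\ot b\ot c]$ is
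\[
A\ot b\ot c+a\ot B\ot c+a\ot b\ot C .
\]
For a line $L\subset\Seg$, the span of these spaces over the points of $L$ is denoted $\hat T_L\Seg$. Statement numbers in \cite{LR} refer to the arXiv version.

\section{The BCLRS tensors}\label{tensors}

Let $U,V,W$ have dimensions $m\ge2$, $2$, $2$, with bases $u_i,v_j,w_k$ and dual bases $u^i,v^j,w^k$. Put
\[
x^i_j=u^i\ot v_j,\qquad y^j_k=v^j\ot w_k,\qquad z^k_i=w^k\ot u_i .
\]
Let $A\subset U^*\ot V$ be spanned by the $x^i_j$ other than $x^1_1$, and let $B=V^*\ot W$ and $C=W^*\ot U$. Multiplication of an $m\times2$ matrix with zero $(1,1)$ entry by a $2\times2$ matrix is the tensor
\[
T_{BCLRS,m}=\sum_{(i,j)\ne(1,1)}x^i_j\ot I^j_i,
\qquad I^j_i:=y^j_1\ot z^1_i+y^j_2\ot z^2_i .
\]
Each $I^j_i\in B\ot C$ has rank two. Set $T_{BCLR}=T_{BCLRS,2}$.

We regard $W$ as the subspace $v^2\ot W$ of $B$, and $W^*$ as the subspace $W^*\ot u_m$ of $C$. Thus
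\[
w_k=y^2_k,\qquad w^k=z^k_m,\qquad \End(W)=W\ot W^*\subset B\ot C.
\]
The trace of $w\ot\omega$ is $\omega(w)$, and $\fsl(W)$ is the space of traceless endomorphisms.

We use the names of \cite{LR} for lines on $\Seg$. An \emph{$\alpha$-line} has the form $\BP(\langle a,a'\rangle\ot b\ot c)$. A \emph{special $(\beta,\omega)$-line} has the form $\BP(a\ot(\nu\ot W)\ot c)$, with $\nu\in V^*$ and with $a,c$ matrices of rank one; it has \emph{$\omega$-line} $\BP(\nu\ot W)$ and \emph{$C$-point} $[c]$. A \emph{special $(\gamma,\omega^*)$-line} has the form $\BP(a\ot b\ot(W^*\ot u))$, with $u\in U$ and with $a,b$ of rank one; it has \emph{$\omega^*$-line} $\BP(W^*\ot u)$ and \emph{$B$-point} $[b]$.

\section{On the geometry of limit planes}\label{planes}

The first observation is standard.

\begin{proposition}\label{limit}
Assume \eqref{alg}. If $T$ and some $r-1$ of the $p_i(0)$ are linearly independent, then the limit plane exists and is their span.
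\end{proposition}

\begin{proof}
Replace the remaining curve by $t^{-h}\sum_ip_i(t)$. The span is unchanged for $t\neq0$, and the $r$ generators now have independent limits.
\end{proof}

For $T=T_{BCLRS,m}$ and linear subspaces $P,Q\subset\End(W)$, define
\[
E(P,Q)=\langle T\rangle\oplus(x^1_2\ot P)\oplus(x^2_1\ot Q).
\]
The sum is direct, since only $T$ involves $x^2_2$.

\begin{proposition}\label{key}
The rank one tensors in $E(P,Q)$ are exactly those in the following three families, where $X$ has rank one:
\begin{enumerate}
\item[(i)] $x^1_2\ot X$ with $X\in P$;
\item[(ii)] $x^2_1\ot X$ with $X\in Q$;
\item[(iii)] $a\ot X$ with $0\neq a\in\langle x^1_2,x^2_1\rangle$ and $X\in P\cap Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
These tensors lie in $E(P,Q)$. Conversely, let $0\ne a\ot X\in E(P,Q)$ with $X\in B\ot C$ of rank one, and let $\lambda T$ be its first component. Its $x^2_2$-coefficient $\lambda I^2_2$ is a multiple of $X$, so $\lambda=0$, as in \cite{LR}. Hence $a=\sigma x^1_2+\tau x^2_1$ with $\sigma X\in P$ and $\tau X\in Q$. This is (i) if $\tau=0$, (ii) if $\sigma=0$, and (iii) otherwise.
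\end{proof}

\section{$T_{BCLR}$}\label{bclr}

Let $m=2$. The BCLR algorithm, as arranged in \cite[\S6]{LR}, has $h=1$ and
\begin{align*}
p_1(t)&=x^1_2\ot(y^2_1+y^2_2)\ot(z^2_2+tz^1_1),\\
p_2(t)&=(-x^1_2+tx^2_2)\ot y^2_2\ot(z^2_2+tz^1_1-tz^2_1),\\
p_3(t)&=x^2_1\ot(y^2_1+ty^1_2)\ot(z^1_2+z^2_2),\\
p_4(t)&=(-x^2_1+tx^2_2)\ot(y^2_1-ty^1_1+ty^1_2)\ot z^1_2,\\
p_5(t)&=(-x^1_2-x^2_1)\ot y^2_1\ot z^2_2 .
\end{align*}
Call its limit plane $E^{BCLR}$.

\begin{theorem}[{\cite[Thm.~6.1]{LR}}]\label{thm1}
The set $\BP E^{BCLR}\cap\Seg$ is the union of the lines
\begin{align*}
L_{12}&=\BP\bigl(x^1_2\ot(v^2\ot W)\ot z^2_2\bigr),\\
L_{21}&=\BP\bigl(x^2_1\ot y^2_1\ot(W^*\ot u_2)\bigr),\\
L_\alpha&=\BP\bigl(\langle x^1_2,x^2_1\rangle\ot y^2_1\ot z^2_2\bigr).
\end{align*}
They are, in order, a special $(\beta,\omega)$-line, a special $(\gamma,\omega^*)$-line, and an $\alpha$-line whose fixed factors have rank one. The $\omega^*$-line of $L_{21}$ contains the $C$-point of $L_{12}$, and the $\omega$-line of $L_{12}$ contains the $B$-point of $L_{21}$. Exactly one line on $\Seg$ meets both $L_{12}$ and $L_{21}$, namely $L_\alpha$, and it lies in their span. Finally,
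\[
\BP E^{BCLR}=\langle[T_{BCLR}],L_{12},L_{21}\rangle,
\qquad
T_{BCLR}\in\hat T_{L_{12}}\Seg+\hat T_{L_{21}}\Seg .
\]
\end{theorem}

\begin{proof}
Take $P=W\ot w^2$ and $Q=w_1\ot W^*$, so that $P\cap Q=\langle w_1\ot w^2\rangle$. The points $p_1(0),p_2(0)$ are a basis of $x^1_2\ot P$, and $p_3(0),p_4(0)$ are a basis of $x^2_1\ot Q$. By Proposition~\ref{limit}, $E^{BCLR}=E(P,Q)$, which is the asserted span. The families (i), (ii), (iii) of Proposition~\ref{key} are $L_{12}$, $L_{21}$, $L_\alpha$.

The types and incidences can be read from the formulas; in particular $L_\alpha$ meets both of the disjoint lines $L_{12}$ and $L_{21}$. Any line meeting both lies in their span, hence in $\BP E^{BCLR}$. If it also lies on $\Seg$, it is one of our three lines, and so it is $L_\alpha$.

For the last assertion, write
\[
T_{BCLR}=\bigl(x^1_2\ot I^2_1+x^2_2\ot y^2_2\ot z^2_2\bigr)
+\bigl(x^2_1\ot I^1_2+x^2_2\ot y^2_1\ot z^1_2\bigr).
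\]
Each monomial of the first bracket shares two factors with one of the points $x^1_2\ot y^2_k\ot z^2_2$ of $L_{12}$, so it is tangent to $\Seg$ there. The same holds for the second bracket and the points $x^2_1\ot y^2_1\ot z^k_2$ of $L_{21}$.
\end{proof}

\section{$T_{BCLRS,3}$}\label{as}

Let $m=3$, and abbreviate $y_\pm=y^2_2\pm y^2_1$ and $e=\frac12(z^1_2+z^2_2)$. The algorithm of \cite[Thm.~2]{AS}, as arranged in \cite[\S7]{LR}, has $h=2$ and
\begin{align*}
p_1(t)&=(x^2_1-\tfrac t2x^2_2-\tfrac{t^2}2x^3_2)\ot(y_-+ty^1_1)\ot(z^1_3+tz^1_2),\\
p_2(t)&=(-x^2_1-\tfrac12x^1_2)\ot y_-\ot(z^1_3+z^2_3+2te),\\
p_3(t)&=(-x^2_1-\tfrac t2x^2_2+tx^3_1+t^2x^3_2)\ot(y_++ty^1_2)\ot z^2_3,\\
p_4(t)&=(x^2_1-\tfrac t2x^2_2-tx^3_1+\tfrac{t^2}2x^3_2)\ot(y_+-ty^1_1)\ot z^1_3,\\
p_5(t)&=(-x^1_2+tx^2_2-t^2x^3_2)\ot y^2_1\ot(z^2_3+te-t^2z^1_1),\\
p_6(t)&=(x^2_1+\tfrac t2x^2_2)\ot(y_-+ty^1_2)\ot(z^2_3+tz^2_2),\\
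p_7(t)&=(x^2_1+\tfrac12x^1_2-tx^3_1)\ot y_+\ot(z^2_3-z^1_3),\\
p_8(t)&=(x^1_2+tx^2_2)\ot y^2_2\ot(z^1_3+te+t^2z^2_1).
\end{align*}
Call its limit plane $E^{AS,3}$.

\begin{theorem}[{\cite[Thm.~7.1]{LR}}]\label{thm2}
The set $\BP E^{AS,3}\cap\Seg$ has two irreducible components, each isomorphic to $\BP^1\times\BP^1$. One is the sub-Segre variety
\[
\Seg_{21}=[x^2_1]\times\BP(v^2\ot W)\times\BP(W^*\ot u_3).
\]
The other, $\BL_\alpha$, is swept out by a one-parameter family of $\alpha$-lines joining $\Seg_{21}$ to the plane conic
\[
C_{12}=\bigl\{[x^1_2\ot(\xi y^2_1-\eta y^2_2)\ot(\xi z^2_3+\eta z^1_3)]\;:\;[\xi,\eta]\in\BP^1\bigr\}.
\]
The varieties $C_{12},\Seg_{21},\BL_\alpha$ correspond to $L_{12},L_{21},L_\alpha$, in that each triple consists of the families \textup{(i), (ii), (iii)} of Proposition~\ref{key}.
\end{theorem}

\begin{proof}
Up to sign, $p_1(0),p_3(0),p_4(0),p_6(0)$ are the tensors $x^2_1\ot(w_2\pm w_1)\ot w^k$, a basis of $x^2_1\ot\End(W)$. Modulo this space and up to scale, $p_5(0),p_8(0),p_2(0)$ are $x^1_2$ tensored with
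\[
w_1\ot w^2,\qquad w_2\ot w^1,\qquad (w_2-w_1)\ot(w^1+w^2).
\]
These are the two off-diagonal matrix units and a traceless matrix with nonzero diagonal, so they are a basis of $\fsl(W)$. By Proposition~\ref{limit},
\[
E^{AS,3}=E(\fsl(W),\End(W)).
\]

The rank one elements of $\BP\fsl(W)$ form the smooth conic
\[
N=\{[w\ot\omega]:\omega(w)=0\}=\{[(\xi w_1-\eta w_2)\ot(\xi w^2+\eta w^1)]\}\simeq\BP^1 .
\]
So in Proposition~\ref{key}, family (i) is $C_{12}$ and family (ii) is $\Seg_{21}$. Family (iii) is the image $\BL_\alpha$ of $\BP\langle x^1_2,x^2_1\rangle\times N\simeq\BP^1\times\BP^1$ under the Segre embedding. Its line over $[X]\in N$ joins $[x^1_2\ot X]\in C_{12}$ to $[x^2_1\ot X]\in\Seg_{21}$. Thus $C_{12}\subset\BL_\alpha$, and the intersection is the union of the two distinct surfaces $\Seg_{21}$ and $\BL_\alpha$.
\end{proof}

\begin{remark}
The group $GL(W)$ fixes $T_{BCLRS,m}$ and acts on $\End(W)$ by conjugation. The description of $E^{AS,3}$ above shows that this plane is fixed by all of $GL(W)$, although the eight curves are not.
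\end{remark}

\section{Remarks on the formulas}\label{formulas}

We have corrected four misprints in the arXiv version of \cite{LR}. Two are in the curves: the sign of $z^2_1$ in $p_2(t)$ of \S\ref{bclr}, and the term $-\frac t2x^2_2$ in $p_1(t)$ of \S\ref{as}, printed there as $-\frac t2x^2_1$. In both places our term is the one used in the tables of derivatives in \cite{LR}. The other two are in the statement of \cite[Thm.~6.1]{LR}. Its last display has $L_{12}$ twice in place of $L_{12}$ and $L_{21}$. Its explicit lines have $y^2_2,z^1_2$ in place of $y^2_1,z^2_2$, which amounts to exchanging $w_1$ and $w_2$. On both points Theorem~\ref{thm1} agrees with the proof given in \cite{LR}.

To recheck \eqref{alg}, let $q_i\in B\ot C$ be the product of the last two factors of $p_i(t)$ as displayed, and collect the coefficient of each basis vector of $A$ in $\sum_ip_i(t)$. For \S\ref{bclr} the coefficients are
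\begin{align*}
x^1_2:&\quad q_1-q_2-q_5=tI^2_1,\\
x^2_1:&\quad q_3-q_4-q_5=tI^1_2,\\
x^2_2:&\quad t(q_2+q_4)=tI^2_2+O(t^2).
\end{align*}
For \S\ref{as} they are
\begin{align*}
x^1_2:&\quad \tfrac12(q_7-q_2)-q_5+q_8=t^2I^2_1,\\
x^3_1:&\quad t(q_3-q_4-q_7)=t^2I^1_3,\\
x^2_1:&\quad (q_1-q_2+q_6)-(q_3-q_4-q_7)=(tI^1_3+t^2I^1_2)-tI^1_3=t^2I^1_2,\\
x^3_2:&\quad t^2\bigl[\tfrac12(q_4-q_1)+q_3-q_5\bigr]=t^2I^2_3+O(t^3),\\
x^2_2:&\quad t\bigl[q_8-\tfrac12(q_1+q_4)+q_5-\tfrac12(q_3-q_6)\bigr]\\
&\qquad=t^2\bigl[y_+\ot e+\tfrac12\,y_-\ot(z^2_2-z^1_2)\bigr]+O(t^3)=t^2I^2_2+O(t^3).
\end{align*}
In each case the coefficient of $x^i_j$ is $t^hI^j_i+O(t^{h+1})$, as required.

\end{document}
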